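# Local Models Suffice for Global Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Policy Iteration (DPI) and related methods refit a simple dynamics model around each new policy. Their premise is that every policy has *some* accurate model in a class $\mathbf P$, although no single model need be accurate everywhere. We show that this premise is enough to learn a globally optimal policy, at nearly the statistical price of having one correct global model. In an MDP with horizon $H$ and coverability $C$, exact local models give regret $\tilde O(H^2\sqrt{CT\log|\mathbf P|})$ against an arbitrary policy class. The bound is optimal in $C$, $T$ and $\log|\mathbf P|$ up to logarithms, and is independent of the number of states and of the complexity of the policy class. The proof rests on a structural theorem: one short list of policies contains a near-optimal policy for every system that has local models in $\mathbf P$. We also determine the price of inexact local models, up to horizon and logarithmic factors. A uniform error $\delta$ costs $\delta$, while an average error $\delta$ costs $\sqrt{C\delta}$.

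## 1 Introduction

Global guarantees in model-based Reinforcement Learning (RL) usually assume that one model in a given class describes the whole system [2, 3], or at least all the data gathered during training [4]. Practice often starts from less. Guided Policy Search [5] and Dual Policy Iteration (DPI) of Sun, Gordon, Boots and Bagnell [1] fit a new model at each iteration and trust it only near the current policy. The two assumptions differ in the order of their quantifiers:

- *Global realizability:* there is a model that is accurate under every policy.
- *Local realizability:* for every policy, there is a model that is accurate under it.

Sun et al. argue that local models avoid the bias of global ones, and they use local accuracy to analyze one improvement step. Their global bound, however, rests on the assumptions of Conservative Policy Iteration [6]: a good reset distribution, and a convex policy class that can represent greedy policies. This leaves open what local models alone can deliver.

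The difficulty is that the learner does not know where each model is valid. Data from one policy can contradict the correct model of another, so data cannot simply be pooled. Nor does it help to treat all locally realizable systems as one global class. Even with two local models, that class can have metric entropy $\Omega(C/\varepsilon)$ at accuracy $\varepsilon$ (Sec. 2).

In this work we show that exchanging the quantifiers is nearly free. We first prove that any policy class can be replaced, before seeing data, by a list whose log-size is nearly linear in $\log|\mathbf P|$ (Theorem 3.1). We then compare each pair of local models on pooled data, using only the transitions that both claim to describe. With optimism this gives $\sqrt T$ regret under coverability (Theorem 4.1), matched by a lower bound (Theorem 4.2). With a reset distribution it gives a global guarantee for an arbitrary policy class (Corollary 4.3).

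We also treat models that are accurate only on average, which is the assumption made in [1]. Global optimization remains possible with polynomially many episodes, down to an error of order $\sqrt{C\delta}$ that no learner can avoid (Theorems 5.1 and 5.2). All our results concern samples. The algorithms are not computationally efficient.

## 2 Preliminaries

We consider episodic MDPs with horizon $H$, a fixed initial state, $A\ge2$ actions, and a finite state space of arbitrary size. The time step is part of the state. We write $x=(s,a)$, and $\mathcal X_h$ for the pairs at step $h$. A trajectory $\tau=(x_1,\dots,x_H,s_{H+1})$ has a known cost in $[0,1]$.

A *model* $Q$ assigns a next-state distribution $Q_x$ to each pair. The true model $P$ is unknown. For a Markov policy $\pi$, let $Q^\pi$ be the law of the trajectory, $J_Q(\pi)$ its expected cost, and $d^{Q,\pi}(x)$ the probability of visiting $x$. Let $R(Q,\pi)=\{x:d^{Q,\pi}(x)>0\}$.

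The learner is given an arbitrary policy class $\Pi$ and a finite model class $\mathbf P$. We set $L=\log_2|\mathbf P|\ge1$ and $J^*=\inf_{\pi\in\Pi}J_P(\pi)$. The *coverability* [7] of $P$ is
$$C=\max_h\sum_{x\in\mathcal X_h}\sup_{\pi\in\Pi}d^{P,\pi}(x).$$
For example, $C\le dA$ when the transitions have rank $d$, even if the features are unknown.

Besides total variation $D_{TV}$, we use
$$\mathrm{hel}^2(\mu,\nu)=1-\sum_z\sqrt{\mu(z)\nu(z)},\qquad D_\infty(\mu,\nu)=\max_z\Big|\ln\frac{\mu(z)}{\nu(z)}\Big|,$$
with $0/0=1$. Both $\mathrm{hel}$ and $D_\infty$ satisfy the triangle inequality. Also $\mathrm{hel}^2\le D_{TV}\le\sqrt2\,\mathrm{hel}$ and $D_{TV}\le D_\infty$.

**Definition 2.1.** Let $\delta\in[0,1]$. We call $M\in\mathbf P$ a *local model* of $(Q,\pi)$ if $D_\infty(Q_x,M_x)\le\delta$ for all $x\in R(Q,\pi)$. We call $Q$ *$\delta$-locally realizable* if $(Q,\pi)$ has a local model for every $\pi\in\Pi$.

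For $\delta=0$, this says that for each $\pi$ some $M\in\mathbf P$ has $M^\pi=Q^\pi$. The condition is weaker than global realizability when policies reach different sets of pairs. Sec. 5 relaxes it further, which matters when policies have full support.

To see how large the resulting class is, suppose the first transition leads with probability $\varepsilon$ to a state with $A=\lfloor(C-1)/\varepsilon\rfloor$ actions. Each action there either succeeds (cost 0) or fails (cost 1), and a policy is a choice of one action. Coverability is at most $C$, and the two models "always succeed" and "always fail" make all $2^A$ such systems 0-locally realizable. Yet any two of these systems differ by $\varepsilon$ in the cost of some policy.

We use the following form of the simulation lemma throughout.

**Lemma 2.2.** For any models $Q,Q'$, policy $\pi$ and set $E$ of pairs,
$$D_{TV}(Q^\pi,Q'^\pi)\le Q^\pi(\tau\text{ visits }E)+\sum_{x\in R(Q',\pi)\setminus E}d^{Q,\pi}(x)\,D_{TV}(Q_x,Q'_x).$$

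If $M$ is a local model of $(Q,\pi)$, induction over time and Lemma 2.2 show that
$$M^\pi\text{ and }Q^\pi\text{ have the same support},\qquad D_{TV}(M^\pi,Q^\pi)\le H\delta.\tag{1}$$

## 3 Global Search with Local Models

Our method has two parts. We first select finitely many candidate policies (Sec. 3.1), and then test their local models on shared data (Sec. 3.2).

### 3.1 Selecting Candidate Policies

If $P\in\mathbf P$, only $|\mathbf P|$ policies matter: one optimal policy per model. This fails for local models, because the optimal policy of $M$ may leave the region where $M$ is valid. Nevertheless, few policies are needed.

**Theorem 3.1 (Short list).** Let $\mathcal G$ be any set of pairs $(Q,\pi)$ with $\pi\in\Pi$ and $Q$ $\delta$-locally realizable. For every $\varepsilon\in(0,1]$ there is a finite $\mathcal G_\varepsilon\subseteq\mathcal G$ with
$$\log|\mathcal G_\varepsilon|=O\Big(L\,\big(H\log A+\log(L/\varepsilon)\big)^2\Big)$$
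such that every $(Q,\pi)\in\mathcal G$ has a *representative* $(Q',\pi')\in\mathcal G_\varepsilon$, meaning that
$$J_{Q'}(\pi')\le J_Q(\pi)+\varepsilon,\qquad D_{TV}(Q^{\pi'},Q'^{\pi'})\le\varepsilon+4H\delta.$$
In particular, $J_Q(\pi')\le J_Q(\pi)+2\varepsilon+4H\delta$.

The proof is in Appendix A.2. It needs no coverability. The idea is to fix a model $M$ and consider the pairs $(Q,\pi)$ having $M$ as a local model. Each pair labels a trajectory 1 if $\pi$ can generate it, labels it 0 if $M$ is wrong about $Q$ somewhere along it, and otherwise leaves it unlabeled. Any set shattered by these partial labelings receives the all-ones labeling, so it lies within the support of one policy. Along one policy, all the systems together show at most $|\mathbf P|$ behaviors. The labelings therefore have VC dimension at most $L$, however complex $\Pi$ is.

One factor of $H\log A$ is necessary. Let the first transition choose uniformly among $L$ trees, each with one successful sequence of the remaining $H-1$ actions. For deterministic policies, $2^L$ models give exact local realizability. A fixed policy solves half the trees in at most a $2^LA^{-(H-1)L/2}$ fraction of these systems. So for $\varepsilon=1/4$ and $\delta=0$, any list has $\log_2$-size at least $L\big(\tfrac{H-1}{2}\log_2A-1\big)$.

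### 3.2 Testing Local Models on Shared Data

Let $\Pi'$ be the set of policies appearing in $\mathcal G_\varepsilon$. Fix a failure probability $p$ and set $\beta=\ln(2|\Pi'||\mathbf P|/p)$. For $\pi\in\Pi'$ and $M,M'\in\mathbf P$, define
$$U(\pi,M,M')=\{x\in R(M,\pi)\cap R(M',\pi):\ \mathrm{hel}(M_x,M'_x)\ge6\delta\}.$$
These are the pairs that $\pi$ reaches in both models and on which the models clearly disagree. We say $M$ is *refuted for $\pi$* if, for some $M'\in\mathbf P$,
$$\prod M'_x(s')>e^{2\beta}\prod M_x(s').$$
Both products run over all observed transitions $(x,s')$ with $x\in U(\pi,M,M')$, whichever policy collected them.

Suppose data arrive in rounds of $H$ transitions. Let $d_i(x)$ be the expected number of visits to $x$ in round $i$, given the earlier rounds.

**Lemma 3.2.** Let $P$ be $\delta$-locally realizable, and fix a local model $M_\pi$ of $(P,\pi)$ for each $\pi\in\Pi'$. With probability at least $1-p$, the following hold before every round $t$ and for every $\pi\in\Pi'$.

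1. $M_\pi$ is not refuted for $\pi$.
2. For every $M$ not refuted for $\pi$, there is a function $f$ with values in $[0,1]$ such that
$$\sum_{i<t}\sum_xd_i(x)f(x)^2\le10H\beta,\qquad |J_M(\pi)-J_P(\pi)|\le10H\delta+\sqrt2\sum_xd^{P,\pi}(x)f(x).$$

The proof is in Appendix A.3.

### 3.3 Combining the Two Steps

Given $T$ episodes, apply Theorem 3.1 with $\varepsilon=1/T$ to the set of all pairs $(Q,\pi)$ allowed there. This uses no data. Then in episode $t$:

1. Find the pairs $(\pi,M)\in\Pi'\times\mathbf P$ such that $M$ is not refuted for $\pi$.
2. Choose one of them, $(\pi_t,M_t)$, that minimizes $J_M(\pi)$. If there are none, choose arbitrarily.
3. Execute $\pi_t$ and store its transitions.

**Connections to previous works.** **(a)** The loop is a localized form of optimistic maximum likelihood [3], which compares models on all the data and needs a globally correct model. **(b)** Ignoring pairs where two models nearly agree is an idea of Amortila, Cao and Krishnamurthy [8] for misspecified regression. **(c)** Theorem 3.1 uses a counting lemma for partial concept classes due to Alon, Hanneke, Holzman and Moran [9], and samples trajectories with uniform actions as in [10]. The new step is to show that local realizability bounds the dimension of such a class.

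## 4 Analysis of Global Performance

Write $\mathrm{Reg}(T)=\sum_{t\le T}(J_P(\pi_t)-J^*)$.

**Theorem 4.1.** Let $P$ be $\delta$-locally realizable with coverability $C$. Let $T\ge2$ and $\Lambda=H\log A+\log(LT)$. With probability at least $1-p$, the algorithm of Sec. 3.3 satisfies
$$\mathrm{Reg}(T)=O\Big(H\sqrt{CT\,\big(L\Lambda^2+\log(1/p)\big)\log T}\;+\;H\delta T\Big).$$

The proof is in Appendix A.4. The algorithm needs neither resets nor the value of $C$. For comparison, when $P\in\mathbf P$, optimistic maximum likelihood with the argument of [7] gives $\tilde O(H\sqrt{CTL})$. Allowing a different model for every policy thus costs at most a factor $\Lambda$. Note also that the error $\delta$ is not multiplied by $C$.

Both terms are necessary, up to horizon and logarithmic factors.

**Theorem 4.2.** Let $H=2$.

(a) For all integers $C\ge2$, $L\ge1$ and $T\ge CL$, there are classes $\Pi$ and $\mathbf P$ with $|\mathbf P|=2^L$ such that every learner has expected regret at least $\sqrt{CTL}/32$ on some 0-locally realizable system of coverability $C$.

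(b) For all $T$ and $\delta\in(0,1]$, there are classes $\Pi$ and $\mathbf P$ with $|\mathbf P|=2$ such that every learner has expected regret at least $\delta T/8$ on some $\delta$-locally realizable system of coverability 2.

The same tools apply when a reset distribution covers only the comparison policy, as in [1, 6].

**Corollary 4.3.** Let $P$ be $\delta$-locally realizable. Suppose the learner is given a constant $C_\nu$ and a distribution $\nu_h$ on each $\mathcal X_h$, and observes $n$ independent transitions from each $\nu_h$. With probability at least $1-p$, it can output $\hat\pi\in\Pi$ with
$$J_P(\hat\pi)\le J_P(\pi)+\tilde O\big(H^2\sqrt{C_\nu L/n}\big)+O(H^2\delta)$$
for every $\pi\in\Pi$ such that $d^{P,\pi}\le C_\nu\nu_h$ on each $\mathcal X_h$.

Here local models replace both convexity of $\Pi$ and its ability to represent greedy policies. The proofs are in Appendices A.6 and A.4.

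## 5 Local Models That Are Accurate on Average

In episodic form, the accuracy condition of [1, Eq. 3], imposed on each policy, reads
$$\forall\pi\in\Pi\ \ \exists M\in\mathbf P:\quad\sum_xd^{P,\pi}(x)\,D_{TV}(P_x,M_x)\le\delta.\tag{2}$$
By Lemma 2.2, it implies the weaker condition
$$\forall\pi\in\Pi\ \ \exists M\in\mathbf P:\quad\mathrm{hel}^2(P^\pi,M^\pi)\le\delta.\tag{3}$$

### 5.1 Gluing Separately Fitted Models

A model may now be badly wrong on pairs that its policy rarely visits. We therefore fit each model on its own policy's data, as DPI does, and keep all past fits as constraints. Given $K$, $m$ and $\xi$, repeat for $k=1,\dots,K$:

1. Minimize $J_Q(\pi)$, to within $\varepsilon/3$, over $\pi\in\Pi$ and over *all* models $Q$ with $\mathrm{hel}^2(Q^{\pi_j},\hat M_j^{\pi_j})\le\xi$ for every $j<k$. Call the result $(\pi_k,Q_k)$.
2. Execute $\pi_k$ for $m$ episodes, and fit $\hat M_k\in\mathbf P$ by the robust estimator of Lemma A.3.

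**Theorem 5.1.** Assume (3) and coverability at most $C$, and let $\varepsilon\in(0,1]$. With $K=\lceil9HC/\varepsilon\rceil$ and suitable $m,\xi$, the procedure uses $\tilde O(H^3C^2L/\varepsilon^3)$ episodes. With probability at least $1-p$,
$$\frac1K\sum_{k=1}^KJ_P(\pi_k)-J^*\le\varepsilon+O\big(H\sqrt{C\delta\log K}\big).$$

The square root and the factor $C$ are both unavoidable, even under the stronger condition (2).

**Theorem 5.2.** Let $C\ge2$ and $0<\delta\le1/C$, and fix any budget $T$. There are classes $\Pi$ and $\mathbf P$, with $H=2$ and $|\mathbf P|=2$, such that every learner using $T$ episodes outputs a policy with expected excess cost at least $\sqrt{C\delta}/16$ on some system that satisfies (2) and has coverability at most $C$.

The proofs are in Appendices A.5 and A.6. The number of actions in Theorem 5.2 does not depend on $T$. Hence no budget depending only on $H,A,C,L,\delta$ gets below this error.

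### 5.2 Additional Related Works

Coverability and a finite policy class do not by themselves permit sample-efficient learning [11]. Positive results add Bellman completeness [7], a globally correct model class or weight function class [12], or realizable density ratios and optimal values [13]. Huang, Chen and Jiang [14] learn low-rank MDPs from realizable occupancy measures. These density assumptions are the closest to ours. Exact local models do supply a class of occupancies, but its size is $|\Pi||\mathbf P|$, and the point of Theorem 3.1 is to remove the dependence on $\Pi$.

Modi et al. [15] combine base models with state-dependent weights, using known features to describe where each applies. We assume no such description. In supervised learning, the analogous assumption is group realizability, for which the bounds of Tosh and Hsu [16] grow with the logarithm of the number of groups.

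## 6 Conclusion

We showed that a model class need only explain one policy at a time. Under coverability, exact local models give the same minimax dependence on $C$, $T$ and $\log|\mathbf P|$ as a correct global model, up to logarithms, for any policy class.

Three questions remain. Our dependence on $H$ is not matched by a lower bound. Under average error we obtain the right limiting accuracy, but our sample bound exceeds the rate for exact local models by a factor $C/\varepsilon$, apart from horizon and logarithmic factors. Finally, the short list is built by exhaustive search, and we do not know whether model fitting and optimal control oracles can achieve the same regret.

## A Missing Proofs

### A.1 Useful Lemmas

**Proof of Lemma 2.2.** While the two trajectories agree, give them the same action and couple their next states maximally. They can separate only at a pair that both have reached, and such a pair lies in $R(Q',\pi)$. Separation inside $E$ requires the $Q$-trajectory to visit $E$. Separation at a given $x\notin E$ has probability at most $d^{Q,\pi}(x)D_{TV}(Q_x,Q'_x)$. ∎

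A *partial labeling* of a set is a map from it to $\{0,1,*\}$. A family of partial labelings *shatters* $Z$ if every element of $\{0,1\}^Z$ is the restriction of a member. Two labelings *conflict* if one is 0 and the other is 1 at some point. The next lemma and its proof are from [9].

**Lemma A.1.** Let $\mathcal H$ be a pairwise conflicting family on $m$ points that shatters no set larger than $L$. Then $\log_2|\mathcal H|\le L\log_2^2(m+1)$.

**Proof.** For $\mathcal F\subseteq\mathcal H$, let $\sigma(\mathcal F)$ count the sets it shatters. Then $1\le\sigma(\mathcal F)\le(m+1)^L$ if $\mathcal F$ is nonempty. Let $\mathcal F_{z,b}$ be the members with label $b$ at $z$. A set shattered by $\mathcal F_{z,0}$ or $\mathcal F_{z,1}$ omits $z$ and is shattered by $\mathcal F$. If both shatter it, then $\mathcal F$ also shatters its union with $\{z\}$. Hence
$$\sigma(\mathcal F)\ge\sigma(\mathcal F_{z,0})+\sigma(\mathcal F_{z,1}).$$

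To encode $c\in\mathcal H$, start with $\mathcal F=\mathcal H$ and scan the points in a fixed order. At $z$, predict the label $b$ maximizing $\sigma(\mathcal F_{z,b})$, with ties going to 0. If $c(z)=1-b$, record $z$ and replace $\mathcal F$ by $\mathcal F_{z,1-b}$.

Each recorded point at least halves $\sigma(\mathcal F)$, and $c$ stays in $\mathcal F$. So at most $k=L\log_2(m+1)$ points are recorded. The recorded set determines every prediction, and hence a total labeling that extends $c$. Conflicting labelings therefore have different records, and there are at most $(m+1)^k$ records. ∎

The next lemma is the coverability argument of [7].

**Lemma A.2.** Let $T\ge2$ and $d_t=d^{P,\pi_t}$ with $\pi_t\in\Pi$. Let $f_t$ take values in $[0,1]$ and satisfy $\sum_{i<t}\sum_xd_i(x)f_t(x)^2\le B$ for all $t\le T$. Then
$$\sum_{t\le T}\sum_xd_t(x)f_t(x)\le2HC+\sqrt{2HCBT\ln T}.$$

**Proof.** Put $w(x)=\sup_{\pi\in\Pi}d^{P,\pi}(x)$ and $N_t=\sum_{i<t}d_i$. Then $\sum_xw(x)\le HC$, and pairs with $w(x)=0$ can be ignored. For each $x$, the rounds with $N_t(x)<w(x)$ contribute at most $2w(x)$.

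In the other rounds $d_t(x)\le N_t(x)$, so
$$\frac{d_t(x)^2}{N_t(x)}\le2w(x)\ln\frac{N_{t+1}(x)}{N_t(x)}.$$
Summing over these rounds gives at most $2w(x)\ln T$. By Cauchy–Schwarz, the total contribution of these terms is at most $\sqrt{2HC\ln T}\,\big(\sum_{t,x}N_tf_t^2\big)^{1/2}$, and $\sum_{t,x}N_tf_t^2\le BT$. ∎

We also use the classical Le Cam–Birgé estimator.

**Lemma A.3** (see [17]). There is a universal constant $c_0$ with the following property. Given a finite family $\mathcal Q$ of distributions and $m$ independent samples from any distribution $\mu$, one can select $\hat q\in\mathcal Q$ such that, with probability at least $1-p$,
$$\mathrm{hel}^2(\mu,\hat q)\le c_0\Big(\min_{q\in\mathcal Q}\mathrm{hel}^2(\mu,q)+\frac{\ln(2|\mathcal Q|/p)}{m}\Big).$$

### A.2 Proof of Theorem 3.1

Build a list greedily: while some pair of $\mathcal G$ has no representative in the list, append that pair. It suffices to bound the length $N$ of the list at every stage.

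**Step 1: fix one local model.** Group the listed pairs $(Q,\pi)$ by a choice of local model, and by which of $\lceil1/\varepsilon\rceil$ intervals of length at most $\varepsilon$ contains $J_Q(\pi)$. The largest group has size
$$n\ge\frac{N}{|\mathbf P|\lceil1/\varepsilon\rceil}.\tag{4}$$
We may assume $n\ge2$. Write this group in list order as $(Q_1,\pi_1),\dots,(Q_n,\pi_n)$, and let $M$ be its common local model. Define
$$E_j=\{x:D_\infty(Q_{j,x},M_x)>3\delta\}.$$

Let $i<j$. Pair $i$ does not represent pair $j$, although their costs are within $\varepsilon$. So $D_{TV}(Q_j^{\pi_i},Q_i^{\pi_i})>\varepsilon+4H\delta$. On the other hand, (1) and Lemma 2.2 give
$$D_{TV}(Q_j^{\pi_i},Q_i^{\pi_i})\le H\delta+D_{TV}(M^{\pi_i},Q_j^{\pi_i})\le4H\delta+M^{\pi_i}(\tau\text{ visits }E_j).$$
Therefore
$$M^{\pi_i}(\tau\text{ visits }E_j)>\varepsilon\qquad\text{for all }i<j.\tag{5}$$

**Step 2: label the trajectories.** Define
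$$c_j(\tau)=\begin{cases}1&\text{if }M^{\pi_j}(\tau)>0,\\0&\text{if }\tau\text{ visits }E_j,\\ *&\text{otherwise.}\end{cases}$$
The first two cases are exclusive. Indeed, if $M^{\pi_j}(\tau)>0$, then by (1) every pair $x$ of $\tau$ lies in $R(Q_j,\pi_j)$, so $D_\infty(Q_{j,x},M_x)\le\delta$.

**Step 3: no set larger than $L$ is shattered.** Suppose $\{c_j\}$ shatters $Z$. Choose $i$ with $c_i\equiv1$ on $Z$. For $M'\in\mathbf P$, let $g_{M'}(\tau)=1$ if $D_\infty(M'_x,M_x)\le2\delta$ at every pair of $\tau$, and let $g_{M'}(\tau)=0$ otherwise.

Fix any $j$. Since $Q_j$ is locally realizable and $\pi_i\in\Pi$, the pair $(Q_j,\pi_i)$ has a local model $M'$. We claim that $c_j(\tau)=g_{M'}(\tau)$ whenever $\tau\in Z$ and $c_j(\tau)\ne*$.

Suppose the pairs $x_1,\dots,x_{h-1}$ of $\tau$ avoid $E_j$. Then $Q_j$ and $M$ have the same next-state supports at those pairs. Since $M^{\pi_i}(\tau)>0$, the prefix $(x_1,\dots,x_h)$ also has positive probability under $Q_j^{\pi_i}$. Thus $x_h\in R(Q_j,\pi_i)$, and
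$$D_\infty(Q_{j,x_h},M'_{x_h})\le\delta.\tag{6}$$

- If $c_j(\tau)=1$, then $D_\infty(Q_{j,x_h},M_{x_h})\le\delta$ and (6) hold for every $h$. The triangle inequality gives $g_{M'}(\tau)=1$.
- If $c_j(\tau)=0$, apply (6) at the first $h$ with $x_h\in E_j$. There $D_\infty(M'_{x_h},M_{x_h})>2\delta$, so $g_{M'}(\tau)=0$.

This proves the claim. Every element of $\{0,1\}^Z$ is thus the restriction of some $g_{M'}$, so $2^{|Z|}\le|\mathbf P|$.

**Step 4: few trajectories witness all conflicts.** Let $\pi_u$ be the policy that chooses actions uniformly. Then $M^\pi(\tau)\le A^HM^{\pi_u}(\tau)$ for all $\pi$ and $\tau$. By (5), for $i<j$ the set $\{\tau:c_i(\tau)=1,\ c_j(\tau)=0\}$ has $M^{\pi_u}$-probability greater than $\varepsilon A^{-H}$.

Draw $m=\lceil2A^H\ln(n)/\varepsilon\rceil$ independent trajectories from $M^{\pi_u}$. The probability of missing one of these sets is at most $\binom n2n^{-2}<1$. So there is a set of at most $m$ trajectories on which $c_1,\dots,c_n$ pairwise conflict.

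**Step 5: count.** Let $u=\log_2n$ and $D=\log_2(4A^H/\varepsilon)$. Since $m+1\le4A^Hu/\varepsilon$, Lemma A.1 gives
$$u\le L(D+\log_2u)^2\le2LD^2+2L\log_2^2u.$$
Either $u\le4LD^2$, or $u\le4L\log_2^2u$, and the latter implies $u=O(L\log^2(2L))$. Combining this with (4) gives the stated bound on $\log N$. ∎

### A.3 Proof of Lemma 3.2

Fix $\pi\in\Pi'$ and $M\in\mathbf P$. Write $\bar M=M_\pi$ and $U=U(\pi,M,\bar M)=U(\pi,\bar M,M)$, and let
$$f(x)=\mathbf 1\{x\in U\}\,\mathrm{hel}(M_x,\bar M_x).$$
By (1), $R(\bar M,\pi)=R(P,\pi)$. So for $x\in U$, the distributions $P_x$ and $\bar M_x$ have the same support, and on it $|P_x/\bar M_x-1|\le e^\delta-1\le2\delta$.

Put $r=\sqrt{M_x(s')/\bar M_x(s')}$ on this support. Then $\mathbb E_{\bar M_x}r=1-f(x)^2$ and $\mathbb E_{\bar M_x}(r-1)^2\le2f(x)^2$. Since $f(x)\ge6\delta$ on $U$,
$$\begin{aligned}\mathbb E_{P_x}r&=\mathbb E_{\bar M_x}r+\mathbb E_{\bar M_x}\big[(P_x/\bar M_x-1)(r-1)\big]\\&\le1-f(x)^2+2\sqrt2\,\delta f(x)\le1-f(x)^2/2.\end{aligned}$$
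Hence the product of $re^{f(x)^2/2}$ over observed transitions in $U$ is a nonnegative supermartingale. Let $Y_i\in[0,H]$ be the sum of $f(x)^2$ over round $i$. By Ville's inequality, with probability at least $1-e^{-\beta}$, before every round $t$,
$$\Big(\prod r\Big)\exp\Big(\tfrac12\sum_{i<t}Y_i\Big)\le e^\beta.\tag{7}$$

Next let $y_i=\sum_xd_i(x)f(x)^2$, the conditional mean of $Y_i$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\big(\sum_{i<t}(y_i/2-Y_i)/H\big)$ is also a supermartingale. So with probability at least $1-e^{-\beta}$, for all $t$,
$$\sum_{i<t}y_i\le2\sum_{i<t}Y_i+2H\beta.\tag{8}$$
By a union bound, (7) and (8) hold for all $(\pi,M)$ with probability at least $1-p$.

Inequality (7) gives $\prod r^2\le e^{2\beta}$, so no $M$ refutes $\bar M$. This proves part 1.

If $M$ is not refuted, then comparison with $\bar M$ gives $\prod r\ge e^{-\beta}$. Now (7) gives $\sum_{i<t}Y_i\le4\beta$, and (8) gives $\sum_{i<t}y_i\le10H\beta$. Finally, for $x\in R(P,\pi)\cap R(M,\pi)$,
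$$D_{TV}(P_x,M_x)\le\delta+\sqrt2\,\big(6\delta+f(x)\big)\le10\delta+\sqrt2f(x).$$
Lemma 2.2 with $E=\emptyset$ completes part 2. ∎

### A.4 Proofs of Theorem 4.1 and Corollary 4.3

**Theorem 4.1.** By Theorem 3.1, the best policy $\pi'$ in $\Pi'$ satisfies $J_P(\pi')\le J^*+2/T+4H\delta$. On the event of Lemma 3.2, the pair $(\pi',M_{\pi'})$ is always available. Using (1),
$$J_{M_t}(\pi_t)\le J^*+2/T+5H\delta.$$
Let $f_t$ be the function that Lemma 3.2 provides for $(\pi_t,M_t)$. Then
$$J_P(\pi_t)-J^*\le2/T+15H\delta+\sqrt2\sum_xd^{P,\pi_t}(x)f_t(x).$$
Summing over $t$ and applying Lemma A.2 with $B=10H\beta$,
$$\mathrm{Reg}(T)\le2+15H\delta T+2\sqrt2HC+H\sqrt{40\,CT\beta\ln T}.$$
Theorem 3.1 gives $\beta=O(L\Lambda^2+\log(1/p))$. If $C\le T$, the term $HC$ is absorbed by the last term. If $C>T$, the claim follows from $\mathrm{Reg}(T)\le T$. ∎

**Corollary 4.3.** Write $\nu(x)=\nu_h(x)$ for $x\in\mathcal X_h$. Apply Theorem 3.1 with $\varepsilon=1/n$ to the allowed pairs $(Q,\pi)$ that satisfy $d^{Q,\pi}\le C_\nu\nu$. Arrange the data in $n$ rounds, so that $d_i=\nu$. Let $\bar J(\pi)$ be the largest $J_M(\pi)$ over models not refuted for $\pi$, and let $\hat\pi$ minimize $\bar J$ over $\Pi'$.

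Work on the event of Lemma 3.2. Given a covered policy $\pi$, let $(Q',\pi')$ represent $(P,\pi)$. Then
$$J_P(\hat\pi)\le\bar J(\hat\pi)+H\delta\le\bar J(\pi')+H\delta\le J_P(\pi')+11H\delta+\sqrt2\sum_xd^{P,\pi'}(x)f(x),$$
where $\sum_x\nu(x)f(x)^2\le10H\beta/n$.

Replacing $d^{P,\pi'}$ by $d^{Q',\pi'}$ changes the last sum by at most $H(1/n+4H\delta)$. Since $d^{Q',\pi'}\le C_\nu\nu$ and has total mass $H$, Cauchy–Schwarz bounds the new sum by $H\sqrt{10C_\nu\beta/n}$. Finally, $J_P(\pi')\le J_P(\pi)+2/n+4H\delta$. ∎

### A.5 Proof of Theorem 5.1

Set $\xi=c_0\big(\delta+\ln(2K|\mathbf P|/p)/m\big)$. In iteration $k$, apply Lemma A.3 to the family $\{M^{\pi_k}:M\in\mathbf P\}$. With probability at least $1-p$, we have $\mathrm{hel}^2(P^{\pi_k},\hat M_k^{\pi_k})\le\xi$ for all $k$. On this event $P$ is always feasible in step 1, so
$$J_{Q_k}(\pi_k)\le J^*+\varepsilon/3,\qquad\mathrm{hel}^2(Q_k^{\pi_j},P^{\pi_j})\le4\xi\quad(j<k).$$

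Fix $j<k$ and a step $h$. Let $d$ and $d'$ be the laws of $x_h$ under $P^{\pi_j}$ and $Q_k^{\pi_j}$. Write $d\otimes Q$ for the law of $(x,s')$ with $x\sim d$ and $s'\sim Q_x$. By the triangle inequality and data processing,
$$\mathrm{hel}(d\otimes P,d\otimes Q_k)\le\mathrm{hel}(d\otimes P,d'\otimes Q_k)+\mathrm{hel}(d',d)\le4\sqrt\xi.$$
With $f_k(x)=\mathrm{hel}(P_x,Q_{k,x})$, the square of the left side is $\sum_{x\in\mathcal X_h}d^{P,\pi_j}(x)f_k(x)^2$. Summing over $h$ and $j$ shows that Lemma A.2 applies with $B=16HK\xi$.

Lemma 2.2 gives $J_P(\pi_k)-J_{Q_k}(\pi_k)\le\sqrt2\sum_xd^{P,\pi_k}(x)f_k(x)$. Hence
$$\frac1K\sum_kJ_P(\pi_k)-J^*\le\frac\varepsilon3+\frac{2\sqrt2HC}{K}+8H\sqrt{C\xi\ln K}.$$
The second term is at most $\varepsilon/3$. For a suitable $m=O\big(H^2C\ln K\cdot\ln(2K|\mathbf P|/p)/\varepsilon^2\big)$, the third is at most $\varepsilon/3+8H\sqrt{c_0C\delta\ln K}$. The number of episodes is $Km$. ∎

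### A.6 Proofs of the Lower Bounds

In each construction the first transition ignores the action, and all policies in $\Pi$ take the same first action. Every model in $\mathbf P$ has the correct first transition. The second transition ends in success (cost 0) or failure (cost 1).

**Theorem 4.2(a).** We adapt the bandit argument of [18]. The first transition chooses uniformly among $L$ states, each with $C$ actions. Let $\Delta=\sqrt{CL/T}/8$. In system $\theta\in[C]^L$, action $a$ succeeds at $s$ with probability $\frac12+\Delta\mathbf 1\{a=\theta_s\}$.

Let $\Pi$ contain all deterministic choices of second action, so coverability is $C$. For $b\in\{0,1\}^L$, let $M_b$ give every action at $s$ success probability $\frac12+\Delta b_s$. These $2^L$ models make every system 0-locally realizable.

Fix $s$ and the other coordinates of $\theta$. Let $\mathbb E_0$ refer to the system in which all actions at $s$ succeed with probability $\frac12$. Let $N_a$ count the visits to $(s,a)$, and let $F_a=\frac1T\sum_t\pi_t(a|s)$. The chain rule bounds the KL divergence from the law of this system's transcript to that of system $\theta$ by $4\Delta^2\mathbb E_0N_{\theta_s}$. By Pinsker's inequality,
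$$\mathbb E_\theta F_{\theta_s}\le\mathbb E_0F_{\theta_s}+\sqrt{2\Delta^2\,\mathbb E_0N_{\theta_s}}.$$
Since $\sum_aF_a=1$ and $\sum_a\mathbb E_0N_a=T/L$, the average over $\theta_s$ is at most $1/C+\sqrt{2\Delta^2T/(CL)}\le3/4$. So the expected regret, averaged over $\theta$, is at least $\Delta T/4=\sqrt{CTL}/32$. ∎

**A common construction.** Let $A$ be prime, and identify the actions with $\mathbb F_A$. With probability $\alpha$, the first transition leads to a uniform state $s\in\mathbb F_A^{T+2}$. Otherwise it leads to an idle state, where every model succeeds and all policies in $\Pi$ take the same action.

Let $\Pi=\{\pi_\theta:\theta\in\mathbb F_A^{T+2}\}$, where $\pi_\theta(s)=\langle\theta,s\rangle$. In system $P_\theta$, the action $\langle\theta,s\rangle$ succeeds with probability $q_+$, and all other actions succeed with probability $q_-<q_+$. Coverability is $\alpha A+1-\alpha$.

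Draw $\theta$ uniformly, and help the learner by revealing $\langle\theta,s\rangle$ at every state it visits. After at most $T$ episodes, these states span at most an $A^{-2}$ fraction of $\mathbb F_A^{T+2}$. Outside this span, $\langle\theta,s\rangle$ is uniform given all observations. So any policy chosen by the learner, in $\Pi$ or not, agrees with $\pi_\theta$ at a fresh state with probability at most $A^{-1}+A^{-2}\le3/4$. Its expected excess cost is therefore at least
$$\alpha(q_+-q_-)/4.\tag{9}$$

**Theorem 4.2(b).** Take $A=2$, $\alpha=1$ and $q_\pm=\frac12\pm\frac\delta4$. Let $\mathbf P$ consist of the model that always succeeds with probability $\frac12$, and any other model. The former is a local model for every policy, because $|\ln(1\pm\delta/2)|\le\delta$. By (9), every episode has expected excess cost at least $\delta/8$. ∎

**Theorem 5.2.** Take $q_+=1$, $q_-=0$ and $\alpha=\sqrt{C\delta}/4\le1/4$. By Bertrand's postulate, there is a prime $A$ between $\sqrt{C/\delta}$ and $2\sqrt{C/\delta}$. Then coverability is at most $C/2+1\le C$.

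Let $\mathbf P$ consist of the models that always succeed and always fail on $\mathbb F_A^{T+2}$. In $P_\theta$, the first model is exact for $\pi_\theta$. Any other policy in $\Pi$ agrees with $\pi_\theta$ on exactly a $1/A$ fraction of the states, so the second model has error $\alpha/A\le\delta$ for it. Thus (2) holds, and (9) gives expected excess cost at least $\sqrt{C\delta}/16$. ∎
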